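# Which couplings admit sufficient statistics under control sharing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsystems whose control stations share their actions have a time-invariant sufficient statistic when they interact only through those actions and a shared state (Mahajan, 2011). We determine which further interactions preserve this property. The subsystems are joined by a fixed finite memoryless channel, called the coupling. Each station observes its own subsystem and the signal entering it. The local dynamics and costs are arbitrary, finite, and possibly time-varying.

If the coupling factors along a tree of groups of stations, then nested beliefs are a sufficient statistic and give a dynamic program. For normalized costs, they can be rounded at any one time, with loss $\varepsilon$, to a number of values independent of the horizon. For every other coupling, including two weakly correlated noise bits, no statistic has this property. There are time-varying systems with alphabets independent of the horizon $T$ whose optimal cost is at most $\varepsilon$, but whose cost is at least $1-\varepsilon$ if one station must compress its private past to $T^c$ bits at a specified time. Here $c>0$ and the alphabets depend on the coupling and on $\varepsilon$. For these couplings, even the full hierarchy of beliefs can be insufficient.

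## I. Introduction

### A. Motivation

The data at a control station grows with time. A basic question of decentralized control, going back to Witsenhausen [2], is when that data can be replaced by a statistic whose domain does not grow.

Mahajan [1] found such a statistic for control sharing with finite actions. In his model, the local states are conditionally independent given the shared data. He observes that his argument fails once one local state can influence another. He also asks why his particular dynamics work, so that the same simplification can be found elsewhere.

The failure of that argument leaves two possibilities. A more elaborate statistic may exist, or there may be none. We decide between these possibilities for every finite coupling.

A negative answer needs a careful definition, because one real number can encode an entire history. We therefore require that a statistic survive rounding, with a precision that does not depend on the horizon. The belief state of centralized control has this property. We also consider a second definition, which permits infinite precision but requires the statistic to consist of beliefs. The two definitions turn out to select the same couplings.

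### B. Literature overview

With real-valued actions, control sharing can be approached by embedding observations in the actions [3]. For general control sharing with finite actions, the common-information approach [4] retains the whole private history. Sufficient conditions for compressing private data are proposed in [5], and approximate compression is studied in [10], [11].

Nested information states are known for two agents with nested information [6] and for chains of agents or subsystems [7], [8]. A two-level structure appears in games among teams [9]. Our positive result extends this idea to trees of groups that signal through shared actions. None of these papers characterizes the couplings for which a statistic exists.

Known obstacles are mainly computational [12], [13]. Hardness alone does not exclude a time-invariant statistic. The closest structural obstacle we know is due to Gensbittel, Pęski, and Renault [14], who show that information structures are not compact in the distance defined by zero-sum games. Our obstacle concerns teams. Moreover, both the information and the task are generated by finite-state dynamics with a prescribed coupling. It is also known that correlation can help a team without changing its beliefs [15]. Our example of this uses the Popescu–Rohrlich correlation [16].

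Several tools come from other fields. For two stations, our condition is the condition of *simplicity* in secure computation, whose failure permits oblivious transfer [17], [18]. We use Beaver's method of precomputing such transfers [19]. Our forks are analogous to the information forks of distributed synthesis [20], and our tree is built from triples as in [21]. The lower bound uses the Margulis–Gabber–Galil expanders [22].

### C. Contributions of the paper

We define *hierarchical* couplings and prove three results for finite systems.

1. Every system with a hierarchical coupling has a dynamic program on a time-invariant space. Its statistic can be rounded at any given time, uniformly in the horizon. Both models of [1] are special cases.
2. For every other coupling, there are time-varying systems with bounded alphabets in which no small summary of the past is even approximately sufficient. There is also a system in which beliefs of all orders are not sufficient.
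3. A coupling is hierarchical exactly when it avoids two explicit obstructions, one involving two stations and the other three.

Section II gives the model and the characterization. Sections III and IV prove its two directions. Section V treats the infinite horizon, Section VI classifies multiaccess feedback, and Section VII concludes.

### D. Notation

Subscripts index time and superscripts index stations or groups. We write $[n]=\{1,\dots,n\}$, $X_{1:t}=(X_1,\dots,X_t)$, and $\mathbf X_t=(X^1_t,\dots,X^n_t)$. The set of finitely supported distributions on $\mathcal S$ is $\Delta(\mathcal S)$. Distances between distributions are in total variation. Identities between random variables hold almost surely.

## II. Coupled subsystems with control sharing

### A. Model and problem formulation

*System components.* There are $n\ge2$ subsystems. Subsystem $i$ has a local state $X^i_t$ and a station that chooses $U^i_t$. There is also a shared state $Z_t$. All alphabets are finite. The initial local states are conditionally independent given $Z_1$.

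A *coupling* is a stochastic kernel $K(\mathbf b\mid\mathbf a)$ with one input $a^i$ and one output $b^i$ for each subsystem. We call $y^i=(a^i,b^i)\in\mathcal Y^i$ the *record* of subsystem $i$, and write $K(\mathbf y)=K(\mathbf b\mid\mathbf a)$.

*System dynamics.* A *$K$-system* evolves as
$$
\begin{aligned}
A^i_t&=\ell^i_t(Z_t,X^i_t,\mathbf U_t), &\qquad \mathbf B_t&\sim K(\cdot\mid\mathbf A_t),\\
Z_{t+1}&=f^0_t(Z_t,\mathbf U_t,W^0_t), & X^i_{t+1}&=f^i_t(Z_t,X^i_t,\mathbf U_t,B^i_t,W^i_t).
\end{aligned}
$$
The disturbances, the randomness in each use of $K$, and the initial state are mutually independent. If the outputs of $K$ are constant, this is the full observation model of [1].

*Information structure.* Station $i$ chooses $U^i_t=g^i_t(I^i_t)$, where
$$I^i_t=(Z_{1:t},X^i_{1:t},B^i_{1:t-1},\mathbf U_{1:t-1}).$$
Call two points in the support of $K$ adjacent if they agree in some coordinate $y^i$. Every station can compute the connected component $\Sigma_t$ that contains $\mathbf Y_t$. The *common data* is $C_t=(Z_{1:t},\mathbf U_{1:t-1},\Sigma_{1:t-1})$.

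*Cost and performance.* A strategy $\mathbf g$ has cost
$$J(\mathbf g)=\mathbb E\sum_{t=1}^T c_t(Z_t,\mathbf X_t,\mathbf U_t),$$
and $J^*$ is its minimum. A system is *normalized* if $c_t\ge0$ and $\sum_t\max c_t\le1$.

We fix $K$ and let everything else vary. The problem is to find the couplings for which sufficient statistics always exist, in either of the following senses.

**Definition 1.** Station $i$ *uses a summary of size $M$ at time $t$* if there is a map $\phi^i$ with at most $M$ values such that, for all $s\ge t$, its control law depends only on
$$\phi^i(I^i_t),\qquad C_t,\qquad (Z_{t:s},X^i_{t:s},B^i_{t:s-1},\mathbf U_{t:s-1}).$$
The coupling $K$ *admits bounded summaries* if, for all $N$ and $\varepsilon>0$, there is an $M$ with the following property. For every normalized $K$-system with $|\mathcal X^i|\le N$ for all $i$, and every $t$, there is an $\varepsilon$-optimal strategy in which all stations use summaries of size $M$ at time $t$.

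**Definition 2.** Given a strategy, the *beliefs of order $r$* [23] are
$$\Xi^{i,0}_t=(Z_t,X^i_t),\qquad \Xi^{i,r+1}_t=\mathbb P\big((\Xi^{j,r}_t)_{j\in[n]}=\cdot\mid I^i_t\big).$$
The strategy is *belief-based* if each $U^i_t$ is a function of $C_t$ and $(\Xi^{i,r}_t)_{r\ge0}$.

### B. Hierarchical couplings and the characterization

A *tree* is a family $\mathcal G$ of nonempty subsets of $[n]$, called groups. It contains $[n]$ and all singletons, and any two groups are nested or disjoint. The parent of $F\ne[n]$ is denoted $F^+$. The *star* is the tree with no other groups.

**Definition 3.** The coupling $K$ is *hierarchical* if there are a tree $\mathcal G$, nonnegative functions $\rho^i$, and maps $\sigma^i_G$ such that
$$
K(\mathbf y)=\prod_{i=1}^n\rho^i(y^i)\prod_{G\in\mathcal G,\ |G|\ge2}\mathbb 1\big[\sigma^i_G(y^i)\text{ is the same for all }i\in G\big]. \tag{1}
$$

For example, each group may have a common disturbance, or its members may broadcast signals within the group. On the other hand, if $K$ is strictly positive, all indicators in (1) equal one. A strictly positive coupling is thus hierarchical only if it is a product, in which case it does not couple the subsystems at all.

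We now define the obstructions. Let $\mu\propto K$ be the law of $\mathbf Y$ under independent uniform inputs. A *box* is a set $E=\prod_iE^i$ with $\mu(E)>0$, and $\mu_E$ is $\mu$ conditioned on $E$.

**Definition 4.** Let $i,j,k$ be distinct stations.

- The pair $\{i,j\}$ is *noisy* if, under some $\mu_E$, the joint probability matrix of $(Y^i,Y^j)$ has a nonsingular $2\times2$ submatrix with at least three positive entries.
- There is a *secret* $ij|k$ if, under some $\mu_E$, some random variable is both a function of $Y^i$ and a function of $Y^j$, but is not a function of $Y^k$.
- A *fork* is a pair of secrets $ij|k$ and $ik|j$, possibly in different boxes.

**Theorem 1.** *For a finite coupling $K$, the following are equivalent.*

- *(a) $K$ is hierarchical.*
- *(b) $K$ has no noisy pair and no fork.*
- *(c) $K$ admits bounded summaries.*
- *(d) Every $K$-system has an optimal strategy in which each $U^i_t$ is a function of $\Xi^{i,2n-2}_t$.*
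- *(e) Every $K$-system has an optimal belief-based strategy.*

Section III shows that (a) implies (c) and (d). Clearly (d) implies (e). Section IV shows that (b) implies (a), and that both (c) and (e) fail when (b) fails.

## III. Main result for hierarchical couplings

Let $K$ satisfy (1). We proceed in three steps.

1. Show that the histories of the groups are Markov on the tree.
2. Show that the stations can regenerate these histories from nested beliefs, even after rounding.
3. Show that the belief at the root is a controlled Markov process.

### Step 1: Conditional independence along the tree

For $|G|\ge2$, let $S^G_t$ be the common value of $\sigma^i_G(Y^i_t)$, $i\in G$, and put
$$H^G_t=\big(Z_{1:t},\mathbf U_{1:t-1},(S^{G'}_{1:t-1})_{G'\supseteq G}\big).$$
Put $H^{\{i\}}_t=I^i_t$. The history of each group determines that of its parent.

**Proposition 1.** *Under every strategy, the law of $(H^G_t)_{G\in\mathcal G}$ is*
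$$\mathbb P(h^{[n]})\prod_{F\ne[n]}\mathbb P(h^F\mid h^{F^+}).$$

See Appendix A for the proof.

### Step 2: Sufficient statistics and their rounding

Define, from the leaves upward,
$$\Theta^{\{i\}}_t=X^i_t,\qquad \Theta^G_t=\big(\mathbb P(\Theta^F_t=\cdot\mid H^G_t)\big)_{F:\,F^+=G}.\tag{2}$$
These variables lie in the time-invariant spaces $\mathcal S^{\{i\}}=\mathcal X^i$ and $\mathcal S^G=\prod_{F^+=G}\Delta(\mathcal S^F)$. Let
$$\Lambda^G_t=\big(Z_t,(\Theta^{G'}_t)_{G'\supseteq G}\big).$$
Station $i$ can compute $\Lambda^i_t:=\Lambda^{\{i\}}_t$.

For $\delta>0$, define $\hat\Theta^G_t$ by the same recursion, with $\hat\Theta^F_t$ in place of $\Theta^F_t$, but round each conditional distribution to a fixed finite $\delta$-net. Such nets exist because, inductively, each $\hat\Theta^F_t$ lies in a fixed finite set. Define $\hat\Lambda^G_t$ accordingly. For $\delta=0$ there is no rounding.

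**Lemma 2.** *Fix a strategy, a time $t$, and $\delta\ge0$. There are an independent random variable $\Omega$ and maps $\psi^G$ such that the laws of*
$$(\hat\Lambda^G_t,H^G_t)_{G\in\mathcal G}\quad\text{and}\quad\big(\hat\Lambda^G_t,\psi^G(\hat\Lambda^G_t,\Omega)\big)_{G\in\mathcal G}$$
*differ by at most $4n\delta$. In addition:*

1. *Given $\Lambda^{[n]}_t$, the family $\boldsymbol\Lambda_t=(\Lambda^G_t)_G$ is generated from the root downward by drawing each $\Theta^F_t$ from the $F$-component of $\Theta^{F^+}_t$.*
2. *For each $G$, $\boldsymbol\Lambda_t$ and $H^G_t$ are conditionally independent given $\Lambda^G_t$.*

See Appendix A for the proof.

**Theorem 2 (Structure of optimal controllers).** *Let $K$ be hierarchical.*

1. *Every $K$-system has an optimal strategy of the form $U^i_t=\tilde g^i_t(\Lambda^i_t)$.*
2. *$\Lambda^i_t$ is a function of $\Xi^{i,2n-2}_t$.*
3. *$K$ admits bounded summaries, with $M$ depending only on $n$, $N$, and $\varepsilon$.*

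*Proof.* We may assume that the system is normalized. Fix a strategy and a time $t$. The history $H^{\{i\}}_t$ selects a *plan* $\pi^i(H^{\{i\}}_t)$, which maps the later observations of station $i$ to its actions from time $t$ on. The expected remaining cost is
$$\mathbb E\,L_t\big(Z_t,\mathbf X_t,\pi^1(H^{\{1\}}_t),\dots,\pi^n(H^{\{n\}}_t)\big)$$
for a function $L_t$ with values in $[0,1]$.

Replace these plans by $\pi^i(\psi^{\{i\}}(\hat\Lambda^i_t,\Omega))$. The pair $(Z_t,\mathbf X_t)$ is part of $\hat{\boldsymbol\Lambda}_t$, so by Lemma 2 the cost rises by at most $4n\delta$. Some fixed value of $\Omega$ does at least as well as the average. We obtain a strategy that is unchanged before $t$ and thereafter uses $I^i_t$ only through $\hat\Lambda^i_t$.

For part 3, start from an optimal strategy, take $\delta=\varepsilon/(4n)$, and use the summary $(\hat\Theta^G_t)_{G\ni i}$.

For part 1, apply the replacement with $\delta=0$ at $t=1,2,\dots,T$ in turn. The replacement at time $t$ changes neither the earlier control laws nor $\boldsymbol\Lambda_1,\dots,\boldsymbol\Lambda_t$.

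For part 2, note that $\Xi^{i,r+1}_t$ determines $\Xi^{i,r}_t$. We show by induction that if $G$ has height $s$, then $\Theta^G_t$ is a function of $\Xi^{i,2s}_t$ for each $i\in G$. This is clear for leaves. Let $F$ be a child of $G$, and choose $j\in G\setminus F$. By Proposition 1, the $F$-component of $\Theta^G_t$ equals $\mathbb P(\Theta^F_t=\cdot\mid I^j_t)$. By induction, this is a function of $\Xi^{j,2s-1}_t$. Every $i\in G$ knows its value, so it is also a function of $\Xi^{i,2s}_t$. Finally, the tree has height at most $n-1$. ∎

### Step 3: Dynamic programming decomposition

Fix a value $(z,\theta)$ of $\Lambda^{[n]}_t$. The downward drawing of Lemma 2 produces finitely many values of each $\Lambda^i$. A *prescription* $\mathbf d=(d^1,\dots,d^n)$ assigns an action to each such value.

Consider the following experiment. Draw $\boldsymbol\Lambda$, set $U^i=d^i(\Lambda^i)$, and run the time-$t$ dynamics for one step. Denote next values by primes, and let $O^G=(\mathbf U,Z',(S^{G'})_{G'\supseteq G})$. Define
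$$\Theta'^{\{i\}}=X'^i,\qquad \Theta'^G=\big(\mathbb P(\Theta'^F=\cdot\mid\Lambda^G,O^G)\big)_{F^+=G}.\tag{3}$$
The law of the experiment depends only on $(t,z,\theta,\mathbf d)$.

**Theorem 3 (Dynamic programming decomposition).** *Let $K$ be hierarchical. Set $V_{T+1}=0$ and*
$$V_t(z,\theta)=\min_{\mathbf d}\ \mathbb E\big[c_t(z,\mathbf X,\mathbf U)+V_{t+1}(Z',\Theta'^{[n]})\big].\tag{4}$$
*Then $J^*=\mathbb E V_1(Z_1,\Theta^{[n]}_1)$. Using a minimizing prescription at each time is optimal, and the stations update their statistics by (3).*

See Appendix A for the proof.

For the trivial coupling and the star, (4) is the full observation program of [1]. To obtain the partial observation model of [1], pair each station with a passive station that holds the hidden state and sends it the observation in an extra step. The pairs are the groups, and (2) gives the beliefs on beliefs used there.

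## IV. Main result for all other couplings

We again use three steps.

1. Show that a non-hierarchical coupling has a noisy pair or a fork.
2. Use either obstruction to build an oblivious transfer from finite-state subsystems.
3. Construct systems whose past cannot be summarized.

### Step 1: Finding an obstruction

**Proposition 3.** *A coupling with no noisy pair and no fork is hierarchical. If it also has no secrets, the tree can be taken to be the star.*

See Appendix B for the proof.

### Step 2: Building an oblivious transfer

For the rest of this section, suppose that $K$ has a noisy pair or a fork. Number the stations so that the noisy pair is $\{1,2\}$, or the fork consists of $31|2$ and $32|1$.

In our constructions, almost all actions are *prescribed*, as functions of $(t,Z_t,X^i_t)$. A subsystem *announces* a value by prescribing it as the action. If its station disobeys, the subsystem raises a permanent flag, and the terminal cost takes its maximum value 1.

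Replacing the control laws at prescribed times by the prescribed ones changes only the trajectories on which a flag was raised. It therefore increases neither the cost nor the size of a summary. So it suffices to consider obedient strategies.

At steps where the coupling is not needed, the subsystems feed it fixed inputs and ignore its outputs. These *idle outputs* are independent of all other primitive randomness. We omit them from the observations in the next lemma.

**Lemma 4.** *There are constants $\kappa\in(0,1]$ and $\lambda\in[0,1)$, depending only on $K$, with the following property. Let $\mathcal P,\mathcal Q$ be finite sets, let $\mathcal D\subsetneq\mathcal P\times\mathcal Q$ be a set of "bad" pairs, and let $\nu\ge1$. There is a procedure, called an attempt, in which subsystems 1 and 2 draw independent uniform $p\in\mathcal P$ and $q\in\mathcal Q$, and which publicly succeeds with conditional probability*
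$$\kappa^{\nu|\mathcal D|}\ \text{ if }(p,q)\notin\mathcal D,\qquad \kappa^{\nu|\mathcal D|}\lambda^\nu\ \text{ if }(p,q)\in\mathcal D.$$
*On success, the observations of station 1 are a function of $p$, those of station 2 are a function of $q$, and the new common data is constant. The attempt takes $O(\nu)$ steps, all its actions are prescribed, and its alphabets do not depend on $\nu$.*

Call an element of $\{0,1\}^2$ a *digit*.

**Lemma 5 (Transfer).** *Fix $s$. Suppose subsystem 1 holds a list of digits $\eta=(\eta_k)_{k\in\mathbb Z_s}$ and subsystem 2 holds an index $j\in\mathbb Z_s$. For each $\delta\in(0,1/2)$, there is a procedure with $\delta^{-O(1)}$ steps, prescribed actions, and alphabets independent of $\delta$, that behaves as follows.*

*A fault occurs with probability at most $\delta$, independently of the past. Conditioned on no fault, subsystem 2 obtains $\eta_j$, and there is a variable $\Omega$, independent of the past, such that:*

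- *the new observations of station 1 are determined by $(\eta,\Omega)$;*
- *the new observations of station 2 are determined by $(j,\eta_j,\Omega)$;*
- *the new common data is determined by $\Omega$.*

Both lemmas are proved in Appendix C. It matters that the *same* $\Omega$ describes both stations. The stations cooperate, so they would exploit any additional correlation that the procedure left behind.

### Step 3: Systems without a sufficient statistic

**Theorem 4 (No small summary).** *Suppose $K$ has a noisy pair or a fork. For every $\varepsilon\in(0,1/2)$, there are $N$ and $c>0$ such that the following holds for all sufficiently large $T$. There are a time $t$ and a time-varying $K$-system with horizon $T$, all alphabets of size at most $N$, and only a terminal cost with values in $\{0,1\}$, such that:*

1. *$J^*\le\varepsilon$;*
2. *$J(\mathbf g)\ge1-\varepsilon$ whenever station 1 uses a summary of size at most $2^{T^c}$ at time $t$, even if all other stations remember everything.*

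The proof is in Appendix D. The idea is as follows. Before time $t$, stations 1 and 2 learn the two ends of a short walk on a large expander. The labels of the walk depend on both local states, so neither station knows them. After time $t$, the stations must privately enter two vertices joined by a walk with those labels. They can do so by recalling the vertices they saw. A small summary confines station 1 to a small set of vertices, and expansion then makes success unlikely. A counting argument shows that signaling through the shared actions cannot make up the loss.

**Theorem 5 (Beliefs are not sufficient).** *If $K$ has a noisy pair or a fork, then some $K$-system has no optimal belief-based strategy.*

The proof is in Appendix E. Together with Theorem 2 and Proposition 3, these two theorems prove Theorem 1.

## V. Extension to infinite horizon

Consider time-homogeneous dynamics and the cost $\mathbb E\sum_{t\ge1}\beta^{t-1}c(Z_t,\mathbf X_t,\mathbf U_t)$, where $\beta\in(0,1)$.

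**Theorem 6.** *If $K$ is hierarchical, the equation*
$$V(z,\theta)=\min_{\mathbf d}\ \mathbb E\big[c(z,\mathbf X,\mathbf U)+\beta V(Z',\Theta'^{[n]})\big]$$
*has a unique bounded solution. Its minimizers give an optimal time-homogeneous strategy $U^i_t=\tilde g^i(\Lambda^i_t)$.*

*Proof.* Each state has finitely many prescriptions and finitely many successors. The right side is a contraction on bounded functions. By Theorem 3, its iterates from zero give the optimal finite horizon costs. The cost after time $T$ tends to zero uniformly over strategies, so no strategy costs less than $\mathbb E V(Z_1,\Theta^{[n]}_1)$. Iterating the equation along its minimizers shows that they attain this value. ∎

The systems of Theorem 4 can also be made time-homogeneous, by placing a clock in the shared state. The local alphabets then remain bounded, although the shared alphabet does not.

## VI. An example: Multiaccess feedback

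Let $A^i\in\{0,1\}$ indicate whether subsystem $i$ transmits, and let every subsystem receive the feedback $B^i=\chi(\sum_jA^j)$. Here the transmissions may depend on the local states, and need not be among the shared actions.

**Proposition 6.** *This coupling is hierarchical if and only if either $\chi$ is constant, or $n=2$ and $\chi(1)\notin\{\chi(0),\chi(2)\}$.*

*Proof.* Constant feedback gives a product kernel. In the second case, each record determines both inputs. Then (1) holds with $\sigma^i$ equal to the input pair and $\rho^i$ the indicator of a feasible record.

If $n=2$ and $\chi(0)=\chi(1)\ne\chi(2)$, the records with output $\chi(0)$ give a submatrix proportional to $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. The pair is therefore noisy. The case $\chi(0)\ne\chi(1)=\chi(2)$ is symmetric.

Let $n\ge3$ and suppose $K$ is hierarchical. By symmetry, any secret would give a fork. By Theorem 1 and Proposition 3, (1) then holds with the star, so each connected component of the support is a box. The $n$ support points with exactly one transmitter are pairwise adjacent. The box containing them includes every input vector together with the output $\chi(1)$. Hence $\chi$ is constant. ∎

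With two users, idle/success/collision feedback and success/failure feedback always admit a sufficient statistic. This is the setting of the example in [1]. With three or more users, every nonconstant feedback of this form falls under Theorems 4 and 5.

## VII. Discussion and conclusion

The dynamics of [1] work because their dependence is organized along a tree. On a tree, the stations can discard their histories and jointly regenerate equivalent ones from their beliefs. Theorem 1 shows that no other finite coupling guarantees a sufficient statistic in either of our two senses.

The boundary does not depend on the strength of the interaction. Two uniform disturbance bits that agree with probability $1/2+\tau$ fall under Theorem 4 for every $0<\tau<1/2$. The constants in that theorem do depend on $\tau$.

The characterization concerns all systems with a given coupling. A particular system with a non-hierarchical coupling may still have a sufficient statistic. Also, the summaries in Theorem 2 are taken at one arbitrary time, and our bound on their size grows by roughly one exponential per level of the tree. We do not claim that (4) can be solved efficiently. It remains open whether the conclusion of Theorem 4 can always be obtained with a single time-homogeneous system.

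## Appendix A. Proofs for hierarchical couplings

*Proof of Proposition 1.* Call a family $(h^G)$ consistent if each $h^F$ extends $h^{F^+}$. Other families have probability zero. On a consistent family, all indicators in (1) equal one, so its probability has the form
$$\Gamma(h^{[n]})\prod_i m^{\{i\}}(h^{\{i\}}).$$
Here $\Gamma$ collects the initial and transition probabilities of $Z$. The factor $m^{\{i\}}$ collects those of $X^i$, the factors $\rho^i$, and the indicators that the actions of station $i$ follow its control laws.

Define recursively
$$\bar m^F(h^{F^+})=\sum_{h^F\text{ extending }h^{F^+}}m^F(h^F),\qquad m^G=\prod_{F^+=G}\bar m^F .$$
Wherever it is positive, the probability equals $\Gamma\, m^{[n]}\prod_{F\ne[n]}(m^F/\bar m^F)$. Each ratio is a stochastic kernel from $h^{F^+}$ to $h^F$. Summing from the leaves upward identifies these kernels as the stated conditional probabilities. ∎

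*Proof of Lemma 2.* Omit the time index. By Proposition 1, the true law can be generated as follows. Draw $\hat\Lambda^{[n]}$, and then draw $H^{[n]}$ given it. For each other group $F$, taking parents before children:

- (i) draw $\hat\Theta^F$ from its conditional law given $H^{F^+}$;
- (ii) draw $H^F$ from its conditional law given $(H^{F^+},\hat\Theta^F)$.

Define a second law by drawing instead, in (i), from the $F$-component of $\hat\Theta^{F^+}$. Extend the kernels in (ii) arbitrarily to conditions of probability zero. As long as the two experiments have agreed, their next draws differ in law by at most $\delta$. There are fewer than $2n$ groups, so the two laws differ by at most $2n\delta$.

In the second experiment, the draws (i) do not use the histories and can all be made first. The remaining draws then generate each $H^G$ from $\hat\Lambda^G$ and independent randomness. Write the result as $\psi^G(\hat\Lambda^G,\Omega)$, where $\Omega$ contains an independent draw for each kernel and each possible condition. Applying these maps to the true law of $\hat{\boldsymbol\Lambda}$ changes the joint law by at most another $2n\delta$.

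For $\delta=0$, all these laws coincide. Statement 1 then describes the draws (i). Statement 2 holds because $\Omega$ is independent of $\boldsymbol\Lambda$. ∎

*Proof of Theorem 3.* A strategy of the form in Theorem 2 chooses a prescription as a function of $(t,\Lambda^{[n]}_t)$, and every such choice defines a strategy. Fix one. All variables in step $t$ are generated from $\boldsymbol\Lambda_t$ and fresh randomness. By Lemma 2, these variables and $\boldsymbol\Lambda_t$ are together conditionally independent of $H^G_t$ given $\Lambda^G_t$.

We show from the leaves upward that $\Theta^G_{t+1}$ is given by (3). This is clear for leaves. If it holds for a child $F$ of $G$, then $\Theta^F_{t+1}$ is a function of $\boldsymbol\Lambda_t$ and the variables of step $t$. Since $H^G_{t+1}=(H^G_t,O^G_t)$, the conditional independence gives
$$\mathbb P(\Theta^F_{t+1}=\cdot\mid H^G_{t+1})=\mathbb P(\Theta^F_{t+1}=\cdot\mid\Lambda^G_t,O^G_t),$$
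as required.

Thus, given $H^{[n]}_t$, the expected stage cost and the law of $\Lambda^{[n]}_{t+1}$ are those of the experiment. The cost of the strategy equals the cost of the corresponding Markov policy in a Markov decision process, whose optimality equation is (4). ∎

## Appendix B. Proof of Proposition 3

*A consequence of having no noisy pair.* Under any $\mu_E$, form the bipartite support graph of $(Y^i,Y^j)$. Three positive entries of a $2\times2$ submatrix force the fourth to be positive, so every component is complete bipartite. All $2\times2$ minors within a component vanish. Hence $Y^i$ and $Y^j$ are independent given the component, which is a function of each of them.

*Constructing the tree.* If $ij|k$ and $l$ is a fourth station, then
$$ij|l,\qquad\text{or both }\ il|k\ \text{ and }\ jl|k.\tag{5}$$
Indeed, the variable that witnesses $ij|k$ either is not a function of $Y^l$, or is one.

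Let $|G|\ge2$. For $i,j\in G$, write $i\sim j$ if $i=j$ or $ij|k$ for some $k\in G$. This relation is transitive. To see this, suppose $i,j,l$ are distinct, $i\sim j$, $j\sim l$, and $i\not\sim l$. Then (5) gives both $ij|l$ and $jl|i$, which is a fork.

There are at least two equivalence classes. For distinct $i,j\in G$, let $N_{ij}$ consist of $i$, $j$, and all other $l\in G$ for which $ij|l$ fails. Suppose $ij|k$ with $k\in G$. Since there is no fork, $j\in N_{ik}$. For $l\in N_{ij}\setminus\{i,j\}$, (5) gives $il|k$, so $l\in N_{ik}$ as well. Therefore $N_{ik}\supseteq N_{ij}\cup\{k\}$. A pair that maximizes $|N_{ij}|$ must then have $N_{ij}=G$, which means $i\not\sim j$.

Starting from $[n]$, split each group into its equivalence classes. This defines $\mathcal G$. If there are no secrets, it is the star.

*Factoring the kernel.* We prove by induction on $G\in\mathcal G$ that, for every box $E$, the law of $\mathbf Y^G$ under $\mu_E$ has the form (1) for the subtree below $G$. This is trivial for singletons.

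First suppose that the support of $\mathbf Y^G$ is connected. Take $i,j$ in different children of $G$, and let $S\subseteq G\setminus\{i,j\}$. Conditioning on a value of $\mathbf Y^S$ gives another box. In that box, $Y^i$ and $Y^j$ are independent given a variable $\Phi$ that is a function of each of them.

Since $i\not\sim j$, this variable is a function of $Y^k$ for every $k\in G$. If $S$ is nonempty, $\Phi$ is therefore constant. If $S$ is empty, $\Phi$ agrees at adjacent support points and is again constant. So $Y^i$ and $Y^j$ are independent given $\mathbf Y^S$, for every $S$. By the chain rule for mutual information, $\mathbf Y^F$ is independent of $\mathbf Y^{G\setminus F}$ for each child $F$. The children are thus mutually independent, and the induction hypothesis applies to each.

In general, let $\sigma^i_G(y^i)$ be the component of the support of $\mathbf Y^G$ in which $y^i$ occurs. Conditioning on a component gives a box, so each component has a factorization. Define $\rho^i(y^i)$ and the lower maps $\sigma^i_F(y^i)$ from the factorization of component $\sigma^i_G(y^i)$. Absorb the probability of each component into the factor of one fixed station, and set $\rho^i=0$ on records that never occur. This completes the induction.

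Take $G=[n]$ and the full box, and recall that $K\propto\mu$. ∎

## Appendix C. Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* We first find, for one or two uses of $K$ with uniform inputs, records $y^1_0,y^1_1,y^2_0,y^2_1$ and sets $E^k$, $k\ge3$, such that
$$m_{ab}=\mathbb P(Y^1=y^1_a,\ Y^2=y^2_b,\ Y^k\in E^k\text{ for }k\ge3)$$
satisfies
$$m_{00},m_{01},m_{10}>0,\qquad \lambda:=\frac{m_{00}m_{11}}{m_{01}m_{10}}<1.\tag{6}$$

For a noisy pair, this follows by ordering the rows and columns of the submatrix in Definition 4.

For a fork, start with $31|2$. Its box has two support points with the same second coordinate and different values of the secret. Shrink the first three sides of the box to the coordinates of these points. In the smaller box, $Y^2$ is constant, while $Y^1$ and $Y^3$ encode the same bit $a$. Both values of $a$ have positive probability.

In the same way, $32|1$ gives a box in which $Y^1$ is constant, while $Y^2$ and $Y^3$ encode a bit $b$. Treat two independent uses as one, with the first box for the first use and the second for the second. Remove from the third side the record with $a=b=1$. Then (6) holds with $\lambda=0$.

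We now define a *test*, in which subsystems 1 and 2 hold bits $a$ and $b$. The subsystems make the one or two uses above, and each announces whether it passes.

- Subsystem 1 passes with probability $\zeta/m_{a0}$ if its record is $y^1_a$, and otherwise fails.
- Subsystem 2 passes with probability $\zeta/m_{0b}$ if its record is $y^2_b$, and otherwise fails.
- Subsystem $k\ge3$ passes if its record lies in $E^k$.

Here $\zeta=\min(m_{00},m_{01},m_{10})$. All pass with probability $\zeta^2m_{ab}/(m_{a0}m_{0b})$. This equals $\kappa:=\zeta^2/m_{00}$, except when $a=b=1$, where it equals $\kappa\lambda$.

When all pass, station 1 has seen a function of $a$, and station 2 a function of $b$. The component labels $\Sigma$ are then both a function of $a$ and a function of $b$. Since the inputs $00$, $01$, and $10$ can all pass, these labels are constant.

An attempt runs $\nu$ tests for each $(p',q')\in\mathcal D$, with inputs $a=\mathbb 1[p=p']$ and $b=\mathbb 1[q=q']$. It succeeds if all subsystems pass every test. This gives the stated probability and observations. The time index determines which test is running, and one shared bit records whether any test has failed. Hence the alphabets do not depend on $\nu$. ∎

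*Proof of Lemma 5.* Apply Lemma 4 with $p=(p_k)_{k\in\mathbb Z_s}$ a list of digits and $q=(\iota,o)$ an index and a digit. The pair is bad if $o\ne p_\iota$. Run a fixed number of attempts and keep the pair from the first success. A fault occurs if no attempt succeeds or the kept pair is bad. If none succeeds, the procedure continues with a default pair.

Choose $\nu=O(\log(1/\delta))$ so that $|\mathcal D|\lambda^\nu\le\delta/2$. An attempt succeeds with probability at least $\delta^{O(1)}$. Thus $\delta^{-O(1)}$ attempts make the fault probability at most $\delta$.

Conditioned on no fault, $p$ and $\iota$ are independent and uniform, and $o=p_\iota$. They are independent of the past, of the position of the kept attempt, and of the outcomes of the other attempts.

Subsystem 2 now announces $e=\iota-j$. Subsystem 1 announces $e'_k=\eta_k\oplus p_{k+e}$ for all $k$. Subsystem 2 computes $\eta_j=e'_j\oplus o$.

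Whatever the past, $(e,e')$ is uniform. Let $\Omega$ consist of $(e,e')$, the position of the kept attempt, the outcomes of the other attempts, and the idle outputs. We have
$$p_{k+e}=\eta_k\oplus e'_k,\qquad q=(j+e,\ \eta_j\oplus e'_j).$$
The three assertions now follow from Lemma 4. ∎

## Appendix D. Proof of Theorem 4

*The expander.* Let $\mathcal V=(\mathbb Z/2^m\mathbb Z)^2$. Consider the four maps that send $(a,b)$ to
$$(a+2b,\,b),\quad(a+2b+1,\,b),\quad(a,\,b+2a),\quad(a,\,b+2a+1),$$
together with their inverses. The resulting 8-regular graph has second largest eigenvalue at most $5\sqrt2$ [22, Theorem 8.2].

Add eight copies of the identity, giving 16 *letters*. A word $w$ in these letters is a permutation of $\mathcal V$, and acts on functions by $(wf)(v)=f(w^{-1}v)$. The average $\mathsf A$ of the letters is symmetric and fixes the constants. Its remaining eigenvalues lie in $[0,0.95]$.

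Write $v\in\mathcal V$ as $m$ digits $v_1,\dots,v_m$, least significant first. A word of fixed length is an affine map $v\mapsto \mathsf Bv+\mathsf b$ with integer coefficients independent of $m$. Its output digits are $(\mathsf Bv_l+k_l)\bmod2$, where
$$k_1=\mathsf b,\qquad k_{l+1}=\lfloor(\mathsf Bv_l+k_l)/2\rfloor.$$
The carries $k_l$ are bounded independently of $m$. A finite-state subsystem can therefore apply the word digit by digit.

*Parameters.* Put $L=\lceil4/\varepsilon\rceil$. Choose integers $D,r$, and then let $m$ be large enough that
$$\frac1D+0.95^{2r}+L2^{-m}\le\Big(\frac{\varepsilon}{4L}\Big)^2.\tag{7}$$

*The system.* Subsystem 1 holds a uniform $x\in[D]$. Subsystem 2 holds an independent list $\gamma=(\gamma_1,\dots,\gamma_D)$ of independent uniform words of length $r$. Both values are kept throughout.

Suppose subsystem 1 is given the digits of some $v$ in order. For every possible list $\gamma'$, it can compute the current digit of $\gamma'_xv$. One transfer, with index $\gamma$, then gives subsystem 2 the current digit of $\gamma_xv$. We use this operation in two phases, each of $m$ rounds.

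In the first phase, subsystem 1 draws the digits of a uniform $v\in\mathcal V$, and subsystem 2 receives the digits of $v'=\gamma_xv$. The local states are then reset, except for $x$, $\gamma$, and the flags. Let $t$ be this time.

In round $l$ of the second phase, each subsystem $i\in\{1,2\}$ draws a private uniform digit $R^i_l$, called its pad. Its station sees the pad and freely chooses a digit $u^i_l$ as its action. Its *entry* is $\hat v^i_l=u^i_l\oplus R^i_l$. A transfer then gives subsystem 2 the $l$th digit of $\gamma_x\hat v^1$. If this differs from $\hat v^2_l$, subsystem 2 raises its flag.

All other actions are prescribed. The terminal cost is 1 if any flag is raised, and 0 otherwise. Thus, in the absence of faults, obedient stations *win* (pay 0) exactly when $\hat v^2=\gamma_x\hat v^1$.

Use $\delta=\varepsilon/(4m)$ in each of the $2m$ transfers. The probability of any fault is at most $\varepsilon/2$. The alphabets are independent of $m$, and the number of steps is $m^{O(1)}$.

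*Upper bound.* With perfect recall, the stations enter $v$ and $v'$. They win unless there is a fault, so $J^*\le\varepsilon/2$.

*Lower bound.* Suppose station 1 uses a summary of size $M\le2^m$ at time $t$. Condition on no fault. By Lemma 5, we may draw all the variables $\Omega$ and all idle outputs in advance, independently of $x,\gamma,v$, and the pads. Fix their values. It suffices to show that the winning probability is then at most $\varepsilon/2$.

The common data $C_t$ is now constant. Station 1 begins the second phase with $s^1=(x,\phi(x,v))$, where $\phi$ has at most $M$ values. Station 2 begins it with $s^2=(\gamma,v')$. Given $(x,\gamma)$, both $v$ and $v'$ are uniform. Hence the conditional law of $s^1$ depends only on $x$, and that of $s^2$ depends only on $\gamma$.

Modify station 2 so that it acts as though each received digit equaled its own entry. This changes nothing up to the first mismatch, so it does not change the winning event. Each $u^i_l$ is now a function of $s^i$, the pads $R^i_{1:l}$, and the earlier free actions.

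For a transcript $u=(u^1,u^2)\in\mathcal V^2$ of free actions, consider the pad sequences $R^1$ that would make station 1 play $u^1$ when station 2 plays $u^2$. Let $P(s^1,u)$ be the set of corresponding entries $u^1\oplus R^1$. Define $Q(s^2,u)$ likewise for station 2.

The pad pairs that produce $u$ correspond exactly to $P\times Q$. The number of pad pairs equals the number of transcripts. So, if $u$ is drawn uniformly and independently of $(s^1,s^2)$, then
$$\mathbb E\,|P||Q|=1,\qquad \mathbb P(\text{win})=\mathbb E\,|\gamma_xP\cap Q|.\tag{8}$$

If $\max(|P|,|Q|)>L$, then
$$|\gamma_xP\cap Q|\le\min(|P|,|Q|)\le|P||Q|/L.$$
By (8), these cases contribute at most $1/L$ to the winning probability.

For the remaining cases, fix $u$ and define functions of $w\in\mathcal V$ by
$$f_x(w)=\mathbb P(w\in P,\ |P|\le L\mid x)^{1/2},\qquad f'_\gamma(w)=\mathbb P(w\in Q,\ |Q|\le L\mid\gamma)^{1/2}.$$
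Their squared Euclidean norms are at most $L$. Because of the summary, $f_x$ is supported on at most $ML$ points.

The probability that two events both occur is at most the geometric mean of their probabilities. Using the conditional laws of $s^1$ and $s^2$, we get
$$\mathbb E\big[|\gamma_xP\cap Q|\,\mathbb 1[|P|,|Q|\le L]\ \big|\ x,\gamma\big]\le\langle\gamma_xf_x,f'_\gamma\rangle.\tag{9}$$

By the Cauchy–Schwarz inequality, the projection of $f_x$ on the constants has squared norm at most $ML^2/4^m\le L^22^{-m}$. For $x\ne x'$, the words $\gamma_x$ and $\gamma_{x'}$ are independent, so
$$\mathbb E_\gamma\langle\gamma_xf_x,\gamma_{x'}f_{x'}\rangle=\langle\mathsf A^rf_x,\mathsf A^rf_{x'}\rangle\le L\big(L2^{-m}+0.95^{2r}\big).$$
For $x=x'$, the inner product is at most $L$. Therefore
$$\mathbb E_\gamma\big\|\mathbb E_x\gamma_xf_x\big\|^2\le L\Big(\frac1D+L2^{-m}+0.95^{2r}\Big).$$
Since $\|f'_\gamma\|\le\sqrt L$, the Cauchy–Schwarz inequality and (7) bound the average of (9) over $(x,\gamma)$ by $\varepsilon/4$. This holds for every $u$. The winning probability is thus at most $1/L+\varepsilon/4\le\varepsilon/2$.

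Restoring the faults gives $J(\mathbf g)\ge1-\varepsilon$. Finally, take $m=\lceil T^c\rceil$, with $c$ small enough that the construction fits in $T$ steps, and add idle steps as needed. ∎

## Appendix E. Proof of Theorem 5

Run one attempt of Lemma 4 with pairs of bits $p=(x^1,r^1)$ and $q=(x^2,r^2)$. The pair is bad if $r^1\oplus r^2\ne x^1x^2$. Choose $\nu$ with $\lambda^\nu<1/3$. Given success, $(x^1,x^2)$ is uniform, and the pair is bad with probability $\lambda^\nu/(1+\lambda^\nu)<1/4$.

At the final time $T$, the shared state records only whether the attempt succeeded. The local states retain only $x^1$, $x^2$, and the flags. Stations 1 and 2 each choose a bit. The cost is 1 if a flag is raised. Otherwise, it is $1/2$ if the attempt succeeded and $U^1_T\oplus U^2_T\ne x^1x^2$, and 0 in all other cases.

Every optimal strategy is obedient almost surely, since disobedience costs strictly more. By choosing $U^i_T=r^i$, the stations lose with conditional probability less than $1/4$.

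Now consider an obedient belief-based strategy. The idle outputs are independent of all other data at time $T$. By induction on the order, they do not affect the beliefs, so we omit them. Every station sees whether the attempt succeeded. On success, a sample point consists of $(p,q)$ and the records of all tests.

Define a map $\tau$ on these sample points. It flips both $r^1$ and $r^2$. It also exchanges the records of the tests for each bad pair with those of the tests for the flipped pair, which is bad as well. The tests are conditionally independent given $(p,q)$, and each record moves to a test with the same input bits. Hence $\tau$ preserves probability.

The map $\tau$ fixes $(Z_T,\mathbf X_T)$ and acts bijectively on the data of each station separately. Induction on $r$ therefore gives
$$\Xi^{i,r}_T\circ\tau=\Xi^{i,r}_T\qquad\text{for all }i\text{ and }r.$$

On success, the data of station 1 is a function of $(x^1,r^1)$. Its beliefs are unchanged when $r^1$ is flipped, so they depend only on $x^1$. Likewise, the beliefs of station 2 depend only on $x^2$. The common data on success depends only on the idle outputs.

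Once the idle outputs are fixed, each $U^i_T$ is thus a function of $x^i$. The four equations $U^1_T(x^1)\oplus U^2_T(x^2)=x^1x^2$ cannot all hold, since their sum modulo 2 reads $0=1$. The stations lose with conditional probability at least $1/4$, so the strategy is not optimal. ∎
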